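# Solving Strongly Monotone Production Economies from One Path of Shocks: The Minimax Rate with Any Number of Endogenous States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve nonlinear dynamic economies from $T$ observations of their exogenous shocks, without a parametric model for the shocks. The shocks may have any dimension. They form a uniformly ergodic Markov chain whose conditional law is $s$-smooth in $d$ predictors, and the predictors have a density bounded above and below. The Euler residuals must be bounded and strongly monotone toward the equilibrium. This holds for strongly concave production economies with bounded capital stocks and prices, including those with occasionally binding constraints. Our estimator attains the minimax rate $T^{-s/(2s+d)}$. The number of endogenous states, which may be infinite, enters neither the rate nor the constant. With Lipschitz residuals and comparable transition laws, this accuracy is reached in $T^{O(\kappa)}$ residual evaluations, where $\kappa$ is a condition number, and an exponent of order $\kappa$ is unavoidable in the worst case. Finally, we exhibit a linear-quadratic economy in which every method that first estimates a shock law and then solves the model has worst-case policy error at least of order $T^{-2/(4+d)}$. For $s>2$, all such methods are therefore strictly slower there than direct solution.

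**Keywords:** Euler equations, production economies, endogenous states, minimax rate, splines, curse of dimensionality.

**JEL classification:** C14, C61, C63, E22, G12.

## 1. Introduction

Models in macroeconomics and finance keep acquiring state variables, from sectoral capital stocks to entire distributions of firms. Before such a model is solved, a law of motion must normally be supplied for its shocks. Any error in that law passes into the computed allocations and prices.

Cui, Hong and Li (working paper) proposed skipping this step. They treat the Euler equation for the price-dividend ratio as an instrumental variable regression and solve it from observed shocks. Their equation is linear, and all its states are exogenous. They name production economies and systems of Euler equations as directions for further work.

That extension meets a basic obstacle. Endogenous states are generated by the unknown solution, so they are absent from a sample of shocks. A sieve in all the states has a size that grows exponentially with their number. Constraints also create kinks, which remove the smoothness that a sieve needs.

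We obtain three results. They concern economies with bounded, strongly monotone Euler residuals, driven by uniformly ergodic shocks whose conditional law is $s$-smooth in $d$ predictors (Assumptions 3.1 and 3.2).

First, the entire equilibrium can be estimated at the rate $T^{-s/(2s+d)}$ of a single regression on those predictors, and this rate is optimal. The economy enters the bound only through the ratio of the residual bound to the monotonicity modulus. The policy function need not be smooth.

Second, if the residuals are Lipschitz and the transition laws are comparable (Assumption 3.3), polynomially many residual evaluations suffice, whatever the dimension. The degree of the polynomial is proportional to a condition number. No algorithm can improve this order over the class.

Third, direct solution can be strictly more accurate than solving an estimated model. We give one economy, with infinitely many sectors, in which no estimator of the shock law yields a policy function with worst-case error of smaller order than $T^{-2/(4+d)}$. This remains so if the estimator is nonparametric, is designed for that economy, and is followed by an exact solution.

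The method treats the unknown as a plan contingent on the history of shocks. An observed transition can be appended to every hypothetical history that ends in similar predictors. It then gives a noisy Euler residual at all those histories at once, whatever capital stocks they imply. The resulting update does not use the unknown law, yet it is a stochastic approximation step in the Hilbert space defined by that law.

Section 2 reviews related work. Section 3 gives the model, estimator, rates and fast implementation. Section 4 contains lower bounds for other solution methods, and Section 5 verifies the assumptions in economic models. Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

For linear Bellman equations, Chen and Qi (2022) show that sieve two-stage least squares attains regression rates. Their exponent involves the dimension of the full state-action vector. For nonlinear economies, parameterized expectations (Den Haan and Marcet, 1990), stochastic simulation (Judd, Maliar and Maliar, 2011) and neural solvers (Scheidegger, 2026) typically approximate functions of the state. Working with sequences instead is familiar from Auclert et al. (2021).

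Some rate free of the endogenous dimension is to be expected whenever the whole shock law can be estimated in a strong metric. Our assumptions do not allow this in total variation, because they impose no smoothness or dimension bound on next period's shock. Nevertheless we obtain the exact regression rate, at every order of smoothness.

In multistage stochastic programming, the standard bounds for sampled scenario trees (Shapiro and Nemirovski, 2005) and nested stochastic approximation (Lan and Zhou, 2021) have exponents that grow with the number of stages. Park, Jia and Hanasusanto (2024) obtain polynomial dependence on the horizon from Markov data by solving a model with estimated transition probabilities. Sinclair et al. (2023) reuse exogenous traces across endogenous states. The closest algorithms are those of Zhang and Jaillet (2025) and Cetin, Chen and Goldberg (2025). They take gradient steps on a scenario tree and evaluate them only where needed, with access to conditional draws from the shock law. We have only one finite sample path.

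Randomization was used against the curse of dimensionality by Rust (1997). Beck et al. (2023) obtain polynomial cost for Bellman equations with finite action sets. For static convex problems, Shalev-Shwartz et al. (2010) and Feldman (2016) show that stochastic approximation can succeed where sample average optimization fails. Our separation covers every estimated probability law and holds under strong concavity.

Several ingredients are borrowed. Equilibria are treated as variational inequalities on adapted processes, as in Rockafellar and Wets (2017). The basic recursion is analyzed as in Nemirovski et al. (2009). The fast version uses the extragradient step of Korpelevich (1976) and the telescoping idea of Giles (2008) and multilevel Picard methods. Theorem 3.2 is the regression bound of Stone (1980). Theorem 4.1 ends with the classical observation that nonnegative weights cannot cancel quadratic bias.

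## 3. Methodology

### 3.1. Identification

The shock $Z_t$ takes values in a standard Borel space. A known function $X_t=X(Z_t)\in[0,1]^d$, with $d\ge1$, collects the predictors. Given the past, $Z_{t+1}$ has the unknown law $P(X_t,\cdot)$. We observe $Z_0,\dots,Z_T$ and write $P\psi(x)=\int\psi(z)P(x,dz)$.

Fix $s>0$ and $B\ge2$, and let $p=\lceil s\rceil-1$. A function has Hölder norm at most $B$ if its derivatives of order at most $p$ are bounded by $B$, and those of order $p$ are $(s-p)$-Hölder with constant $B$.

**Assumption 3.1.** *(i) The sample is stationary with marginal law $\pi$, and $X_t$ has a density between $1/B$ and $B$. (ii) From every initial value, the law of $Z_n$ is within $Be^{-n/B}$ of $\pi$ in total variation. (iii) For every measurable real $\psi$ with $|\psi|\le1$, $P\psi$ has Hölder norm at most $B$.*

The economy starts from a given endogenous state $k$ and shock $\zeta_0=z$. Its future shocks $\zeta_1,\zeta_2,\dots$ follow $P$ independently of the sample. Write $z^t=(z_0,\dots,z_t)$ for a history.

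Endogenous variables lie in a separable Hilbert space $H$, with product $u\cdot v$ and norm $|u|$. A *plan* is a sequence of functions $y_t(z^t)\in\mathcal C_t(z^t)$. The known sets $\mathcal C_t(z^t)$ are nonempty, closed and convex, and lie in one set of diameter $D<\infty$. Let $\Pi$ project onto these sets, history by history. Plans, projections and other primitives are assumed Borel.

Preferences and technology determine known Euler residuals $e_t(y;z^{t+1})\in H$. Each is a function of $z^{t+1}$ and of the decisions $y_0(z^0),\dots,y_{t+1}(z^{t+1})$ along that history. It may also depend on $k$. Put

$$F(y)_t(z^t)=\int e_t(y;z^t,z')\,P(X(z_t),dz').$$

The Euler conditions are

$$F(y)_t\cdot(v-y_t)\ge0\quad\text{for all }v\in\mathcal C_t. \tag{1}$$

At interior points they say that the expected residual is zero. For $\beta\in(0,1)$, define

$$\langle u,v\rangle=(1-\beta)\sum_{t\ge0}\beta^tE[u_t(\zeta^t)\cdot v_t(\zeta^t)],\qquad \|u\|^2=\langle u,u\rangle,$$

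where the expectation is over $\zeta$ only.

**Assumption 3.2.** *The residuals satisfy $|e_t|\le G$. There are a plan $y^*$ and a constant $\mu>0$ such that every plan $y$ satisfies*

$$\langle F(y),y-y^*\rangle\ge\mu\|y-y^*\|^2. \tag{2}$$

We call $y^*$ the equilibrium. It is unique up to null sets, as one sees by applying (2) for two candidates at their midpoint and adding. Any solution of (1) equals $y^*$, because it makes the left side of (2) nonpositive. Condition (2) also covers kinks, where $e_t$ is one selection from a set of subgradients.

### 3.2. Estimation

Set

$$r=T^{-s/(2s+d)},\qquad K=\lceil T^{1/(2s+d)}\rceil,\qquad N_0=K^d.$$

The first stage constructs spline regression weights. Divide $[0,1]^d$ into $K^d$ equal cubes. For each cube $c$, let $\phi_c$ be a Lebesgue-orthonormal basis of the polynomials of degree at most $p$ on $c$, extended by zero.

Average $\phi_c(X_i)\phi_c(X_i)'$ over $0\le i\le\lfloor T/2\rfloor$, and clip the eigenvalues to $[1/B,B]$. Call the result $\hat\Gamma_c$. For $x\in c$, define

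$$w(x,\tilde x)=\phi_c(x)'\hat\Gamma_c^{-1}\phi_c(\tilde x).$$

These weights can be negative.

The second stage runs through the remaining data in $J$ rounds. Round $j$ skips $N_0$ periods and uses the next $N_j\ge N_0$ transitions $(X_i,Z_{i+1})$, $i\in I_j$. Its estimate of $F$ is

$$\hat F_j(y)_t(z^t)=\frac1{N_j}\sum_{i\in I_j}w(X(z_t),X_i)\,e_t(y;z^t,Z_{i+1}). \tag{3}$$

Starting from any fixed plan $y^0$, set

$$y^j=\Pi\big[y^{j-1}-\eta_j\hat F_j(y^{j-1})\big]. \tag{4}$$

At each history this is a finite recursion. It uses no grid or basis for the endogenous states.

### 3.3. Asymptotics

Throughout, $C$ and $c$ denote positive constants depending only on $(B,s,d)$.

**Theorem 3.1 (Convergence rate).** *Suppose Assumption 3.1 holds and $T\ge4N_0$. Take $N_j=N_0$ and $J=\lfloor T/(4N_0)\rfloor$.*

*(a) Under Assumption 3.2, with $\eta_j=2/\{\mu(j+1)\}$,*

$$E\|y^J-y^*\|^2\le C(G/\mu)^2\,T^{-2s/(2s+d)}. \tag{5}$$

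*(b) Suppose instead that $|e_t|\le G$ and that a concave welfare functional $W$ satisfies $W(\tilde y)-W(y)\le\langle F(y),y-\tilde y\rangle$ for all plans. With $\eta_j=D/(G\sqrt J)$, the average $\bar y$ of $y^0,\dots,y^{J-1}$ satisfies*

$$\sup_yW(y)-EW(\bar y)\le CGD\,T^{-s/(2s+d)}.$$

**Remark:** As the initial condition varies, $\hat g(k,z)=y_0^J$ estimates the policy function $g(k,z)=y_0^*$. If Assumption 3.2 holds with common constants, then

$$\sup_{k,z}E|\hat g(k,z)-g(k,z)|^2\le\frac{C(G/\mu)^2r^2}{1-\beta}. \tag{6}$$

**Theorem 3.2 (Optimality).** *For all $G,\mu>0$ there is a scalar economy satisfying Assumption 3.2 in which every estimator obeys*

$$\sup_PE|\hat y_0-y_0^*|^2\ge c(G/\mu)^2r^2,$$

*where $P$ ranges over the laws satisfying Assumption 3.1. Thus the rates in (5) and (6) are minimax for every fixed $\beta$.*

### 3.4. Fast Implementation

Evaluating (4) literally can take time exponential in $J$. Two further conditions remove this cost.

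**Assumption 3.3.** *(i) For some $L\ge\mu$ and all plans $y,\tilde y$,*

$$(1-\beta)\sum_t\beta^tE|e_t(y;\zeta^{t+1})-e_t(\tilde y;\zeta^{t+1})|^2\le L^2\|y-\tilde y\|^2.$$

*(ii) $P(\tilde x,\cdot)\le BP(x,\cdot)$ for all $x,\tilde x$.*

Let $\kappa=L/\mu$, $\eta=1/(8L)$, $\theta=1/(16\kappa)$ and $q=(1-\theta)^{-1/2}$. Take

$$J=2\lceil\theta^{-1}\log r^{-2}\rceil,\qquad N_j=N_0+\lfloor\theta Tq^{(j-J)/2}/16\rfloor.$$

Write $e^{(0)}=e(y^0)$ and $e^{(l)}=e(y^l)-e(y^{l-1})$, so that $e(y^{j-1})=\sum_{l<j}e^{(l)}$. Recent increments are costly to evaluate but small, so we sample them sparingly.

At a history $z^t$ in round $j$, put $w_i=w(X(z_t),X_i)$ and $\Omega=N_j^{-1}\sum_{i\in I_j}|w_i|$. For each $l<j$, draw $M2^{j-l}$ indices from $I_j$ independently, with probabilities proportional to $|w_i|$. Here $M$ is the integer in Lemma A.3, which depends only on $(B,s,d)$. Average

$$\Omega\,\mathrm{sign}(w_i)\,e_t^{(l)}(z^t,Z_{i+1})$$

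over these draws. Let $\tilde F_j$ be the sum of the averages over $l$, or zero if $\Omega=0$. The draws are generated by inversion from uniform variables that are fresh in each round and shared by all histories. For even $j$, update by

$$y^{j-1}=\Pi[y^{j-2}-\eta\tilde F_{j-1}],\qquad y^j=\Pi[y^{j-2}-\eta\tilde F_j]. \tag{7}$$

**Theorem 3.3 (Polynomial cost).** *Suppose Assumptions 3.1–3.3 hold and $T\ge8JN_0$, as is true for all large $T$. Then (7) satisfies (5). Its decisions along any history $z^t$ can be computed with at most $C(t+1)r^{-c\kappa}$ residual evaluations and projections.*

**Remark:** If $P$ can be simulated, simulated shocks can replace the weighted draws. The same proof then gives both bounds with any $\varepsilon\in(0,1)$ in place of $r$. The constants are absolute, and only Assumptions 3.2 and 3.3(i) are needed.

## 4. Comparison with Other Solution Methods

A *two-step method* maps the sample to a probability law for future shocks. For every initial endogenous state $k$, it then reports the exact equilibrium under that law. The estimated law may depend on the economy and on the current shock, and need not be Markov. Being a law for exogenous shocks, it does not depend on $k$.

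Consider shocks $Z=(X,Y)$ with $Y\in\mathbb N$. There is one sector for each finite set $A\subset\mathbb N$, and $H$ has the corresponding orthonormal basis $(v_A)$. Sector $A$ incurs an operating cost when $Y\in A$. Let $\Lambda(Y)$ be the diagonal operator with entries $1\{Y\in A\}$. Given $|k|\le1$, capital $y_0$ minimizes adjustment costs plus expected operating costs,

$$\tfrac12|y_0-k|^2+\tfrac12E|\Lambda(Y_1)y_0|^2. \tag{8}$$

Thus $e_0=y_0-k+\Lambda(Y_1)y_0$. Set $e_t=y_t$ for $t\ge1$, let $\mathcal C_t$ be the unit ball, and take $\beta=1/2$. Assumptions 3.2 and 3.3(i) hold with $G=3$, $\mu=1$ and $L=2$.

**Theorem 4.1 (Two-step methods are suboptimal).** *In economy (8), for every current shock $z$ and every $s>0$, each two-step method has*

$$\sup_P\sup_{|k|\le1}E|\hat g(k,z)-g(k,z)|^2\ge cT^{-4/(4+d)},$$

*where $P$ ranges over the laws satisfying Assumptions 3.1 and 3.3(ii). For the direct estimators (4) and (7), the same risk is $O(T^{-2s/(2s+d)})$.*

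The gap comes from the endogenous state. One estimated law must give accurate expectations at every $k$, which forces it to act like a smoother with nonnegative weights. Direct solution can use negative weights.

The next result explains the exponent in Theorem 3.3. An algorithm here accesses the residuals through evaluations at points of its choice.

**Theorem 4.2 (Necessary cost).** *Let $\kappa\ge6$ and $0<\varepsilon<1/2$. There is a family of economies with known i.i.d. shocks, satisfying Assumptions 3.1–3.3 with $G=L=3$ and $\mu=3/\kappa$, with the following property. Any randomized algorithm achieving $E|\hat y_0-y_0^*|^2\le\varepsilon^2$ throughout the family needs at least $\frac14(2\varepsilon)^{-\kappa/18}$ evaluations in the worst case.*

## 5. Applications

### 5.1. Production Economies and Their Asset Prices

Let capital lie in a closed convex set $\mathcal K\subset H$ of diameter $D$. The period return $U(k,k',z)$ equals $-\infty$ at infeasible pairs, which allows resource constraints and irreversible investment. For each $z$, assume that $U$ is bounded above, is finite somewhere, and that

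$$U(k,k',z)+\tfrac{\alpha_0}2|k|^2+\tfrac{\alpha_1}2|k'|^2$$

is concave on $\mathcal K^2$. Here $\alpha_0,\alpha_1\ge0$ are not both zero. Decreasing returns can supply $\alpha_0$.

Suppose a competitive allocation $(k_t^*)$ starting at $k$ is supported by adapted capital prices with $|p_t|\le\bar p$. That is, almost surely $(k_t^*,k_{t+1}^*)$ maximizes

$$U(u,u',\zeta_t)-p_t\cdot u+\beta E_t[p_{t+1}]\cdot u'. \tag{9}$$

Define the penalized return

$$\tilde U(k,k',z)=\sup_{u,u'\in\mathcal K}\big\{U(u,u',z)-(\bar p+\alpha_0D)|u-k|-(\bar p+\alpha_1D)|u'-k'|\big\}.$$

It is concave and Lipschitz in $(k,k')$. As with the other primitives, we assume it is Borel. Let $(\tilde U_1,\tilde U_2)$ be its supergradient of least norm.

**Proposition 1.** *Take $y_t=k_{t+1}$, $y_{-1}=k$, $\mathcal C_t=\mathcal K$ and*

$$e_t=-\tilde U_2(y_{t-1},y_t,z_t)-\beta\tilde U_1(y_t,y_{t+1},z_{t+1}).$$

*Assumption 3.2 holds for $y_t^*=k_{t+1}^*$, with $G=2\bar p+(\alpha_0+\alpha_1)D$ and $\mu=(\beta\alpha_0+\alpha_1)/2$.*

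Projecting $\hat g(k,z)$ onto the feasible choices, when that set is closed, makes it feasible without increasing its error.

The penalized residuals need not be Lipschitz, so in general only Theorem 3.1 applies. If $U$ itself has a uniformly bounded and Lipschitz gradient on $\mathcal K^2$, no penalty is needed and Assumption 3.3(i) holds as well.

Now consider a claim whose price in marginal utility units satisfies

$$Q_t=\beta E_t[v(y_t,y_{t+1},\zeta_{t+1})+Q_{t+1}]. \tag{10}$$

**Proposition 2.** *Suppose the allocation satisfies Assumption 3.2, and $v$ is bounded and $\ell$-Lipschitz in each decision. Append a sufficiently small positive multiple of the residual of (10). Then Assumption 3.2 holds jointly for the allocation and the bounded solution of (10). Its constants depend only on $G,\mu,\beta,\ell$ and $\sup|v|$.*

### 5.2. Determinate Economies without a Planner

Separating the stable and unstable roots of a determinate linear model (Blanchard and Kahn, 1980), and adding a nonlinear term, leads to systems of the form

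$$y_t=\xi_t-R\xi_{t-1},\qquad E_t[y_t-Sy_{t+1}+\mathcal N(\xi_{t-1},\xi_t,\xi_{t+1},\zeta^{t+1})]=0,$$

with $\xi_{-1}$ given. Let $\mathcal N$ be $\ell$-Lipschitz in each of its first three arguments and bounded when they vanish.

**Proposition 3.** *Suppose $\rho=\|S\|_{\rm op}+3\ell\sum_{n\ge0}\|R^n\|_{\rm op}<1$, with the sum finite. For $\beta\in(\rho^2,1)$ and $\mathcal C_t$ a sufficiently large ball, Assumptions 3.2 and 3.3(i) hold with $\mu=1-\rho/\sqrt\beta$ and $L=2$.*

The exchange economy has $e_t=y_t-m_{t+1}(1+y_{t+1})$. If $m\ge0$ is bounded and $E_tm_{t+1}^2\le\rho^2<1$, the Cauchy–Schwarz inequality gives (2) with the same $\mu$ and $\mathcal C_t=[0,\rho/(1-\rho)]$.

## 6. Conclusion

Under Assumptions 3.1 and 3.2, solving a nonlinear economy from data is statistically no harder than one regression on the variables that predict its shocks. Under Assumption 3.3 it also has polynomial cost, whatever the number of endogenous states. Estimating a shock law first can lose a power of the sample size.

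The results have limits. Tuning uses known values of $s$, $B$, $\mu$ and, for the fast version, $L$. We give no limiting distribution and do not cover every determinate nonlinear model. The economies in Section 4 are worst-case constructions. The polynomial in Theorem 3.3 can have high degree, and we make no claim about speed in calibrated applications.

## References

Auclert, A., Bardóczy, B., Rognlie, M., Straub, L., 2021. Using the sequence-space Jacobian to solve and estimate heterogeneous-agent models. Econometrica 89, 2375–2408.

Beck, C., Jentzen, A., Kleinberg, K., Kruse, T., 2023. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint.

Blanchard, O., Kahn, C., 1980. The solution of linear difference models under rational expectations. Econometrica 48, 1305–1311.

Cetin, S., Chen, Y., Goldberg, D., 2025. Online stochastic packing with general correlations. arXiv preprint.

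Chen, X., Qi, Z., 2022. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Cui, L., Hong, Y., Li, Y. Solving asset pricing models via nonparametric two-stage penalized B-spline regression. Working paper.

Den Haan, W., Marcet, A., 1990. Solving the stochastic growth model by parameterizing expectations. Journal of Business & Economic Statistics 8, 31–34.

Feldman, V., 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS.

Giles, M., 2008. Multilevel Monte Carlo path simulation. Operations Research 56, 607–617.

Judd, K., Maliar, L., Maliar, S., 2011. Numerically stable and accurate stochastic simulation approaches for solving dynamic economic models. Quantitative Economics 2, 173–210.

Korpelevich, G., 1976. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody 12, 747–756.

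Lan, G., Zhou, Z., 2021. Dynamic stochastic approximation for multi-stage stochastic optimization. Mathematical Programming 187, 487–532.

Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A., 2009. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization 19, 1574–1609.

Park, H., Jia, Z., Hanasusanto, G., 2024. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv preprint.

Rockafellar, R. T., Wets, R., 2017. Stochastic variational inequalities: Single-stage to multistage. Mathematical Programming 165, 331–360.

Rust, J., 1997. Using randomization to break the curse of dimensionality. Econometrica 65, 487–516.

Scheidegger, S., 2026. Deep learning for solving and estimating dynamic models in economics and finance. arXiv:2605.14493.

Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K., 2010. Learnability, stability and uniform convergence. Journal of Machine Learning Research 11, 2635–2670.

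Shapiro, A., Nemirovski, A., 2005. On complexity of stochastic programming problems. In: Continuous Optimization. Springer, 111–146.

Sinclair, S., et al., 2023. Hindsight learning for MDPs with exogenous inputs. ICML.

Stone, C., 1980. Optimal rates of convergence for nonparametric estimators. Annals of Statistics 8, 1348–1360.

Zhang, J., Jaillet, P., 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv preprint.

## Appendix: Mathematical Proofs

Let $E_{j-1}$ condition on all observations and random draws up to the end of round $j-1$. For $j=1$, it conditions on the first-stage sample. We use $K^{-s}\le r$ and $N_0/T\le2^dr^2$ throughout.

**Lemma A.1.** *Under Assumption 3.1, a bounded Hilbert-valued $V_i=V(Z_i,Z_{i+1})$ satisfies*

$$E\Big|\frac1N\sum_{i=1}^NV_i-EV_0\Big|^2\le\frac CN\sup|V|\;E|V_0|.$$

**Proof of Lemma A.1.** For $n\ge1$, Assumption 3.1(ii) gives

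$$|E[V_n\mid Z_0,Z_1]-EV_0|\le2Be^{-(n-1)/B}\sup|V|.$$

The covariance at lag $n$ is therefore at most $Ce^{-n/B}\sup|V|\,E|V_0|$ in absolute value. The same bound holds at lag zero. Sum over lags. □

**Lemma A.2.** *Under Assumption 3.1 there is a function $0\le b\le C$, depending only on the first-stage sample and $P$, with $\sup_xEb(x)^2\le Cr^2$ and the following property. Let $\psi$ be an $H$-valued function determined before round $j$, with $|\psi|\le G$. Put*

$$\hat\psi(x)=N_j^{-1}\sum_{i\in I_j}w(x,X_i)\psi(Z_{i+1}).$$

*Then*

$$|E_{j-1}\hat\psi(x)-P\psi(x)|\le Gb(x),\qquad E_{j-1}|\hat\psi(x)-E_{j-1}\hat\psi(x)|^2\le CG^2N_0/N_j.$$

**Proof of Lemma A.2.** Let $x\in c$ and $\Gamma_c=E\phi_c(X_0)\phi_c(X_0)'$. The eigenvalues of $\Gamma_c$ lie in $[1/B,B]$, and $|\phi_c|^2\le CN_0$. Writing $\pi_X$ for the law of $X_0$, we get

$$|w|\le CN_0,\qquad\int|w(x,\tilde x)|\,\pi_X(d\tilde x)\le C. \tag{11}$$

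Eigenvalue clipping is the Frobenius projection onto a convex set containing $\Gamma_c$. Lemma A.1 thus gives $E|\hat\Gamma_c-\Gamma_c|_F^2\le CN_0/T\le Cr^2$.

Hold $w$ and $\psi$ fixed, and first give the block its stationary law. For a unit vector $v$, the function $f=v\cdot P\psi/G$ has Hölder norm at most $B$. Taylor expansion gives $f=\phi_c'a+O(K^{-s})$ on $c$, with $|a|\le CN_0^{-1/2}$. Hence

$$\int w(x,\tilde x)f(\tilde x)\,\pi_X(d\tilde x)-f(x)=\phi_c(x)'(\hat\Gamma_c^{-1}\Gamma_c-I)a+O(K^{-s}).$$

This is bounded by $b(x)=C(|\hat\Gamma_c-\Gamma_c|_F+r)$, uniformly in $v$. Lemma A.1 and (11) bound the variance by $CG^2N_0/N_j$.

Because of the skipped periods, the actual conditional law of the block is within $\delta=Be^{-N_0/B}$ of the stationary law. Since $T\le K^{2s+d}$ and $N_0=K^d$, we have $N_0^2\delta\le C/T$. Also $|\hat\psi|\le CGN_0$. Changing the law therefore moves the mean by at most $CG/T$, and the second moment about the stationary mean by at most $CG^2/T$. Both changes are absorbed by enlarging $C$. □

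Apply the lemma at each history, with $\psi=e_t(y^{j-1};z^t,\cdot)$, and integrate. Let $\|b\|$ be the norm of the sequence $b(X(\zeta_t))$, and abbreviate $\hat F_j=\hat F_j(y^{j-1})$. Then $E\|b\|^2\le Cr^2$ and

$$\|E_{j-1}\hat F_j-F(y^{j-1})\|\le G\|b\|,\qquad E_{j-1}\|\hat F_j-E_{j-1}\hat F_j\|^2\le CG^2N_0/N_j. \tag{12}$$

**Proof of Theorem 3.1.** For a fixed plan $y$, let $a_j=E\|y^j-y\|^2$. The projection is nonexpansive at each history, and hence in $\|\cdot\|$, whatever $P$ is. By (12), $E\|\hat F_j\|^2\le CG^2$. Expanding (4) gives

$$a_j\le a_{j-1}-2\eta_jE\langle F(y^{j-1}),y^{j-1}-y\rangle+2\eta_jG\,E\big[\|b\|\,\|y^{j-1}-y\|\big]+C\eta_j^2G^2. \tag{13}$$

For (a), take $y=y^*$. Use (2) and $2G\|b\|u\le\mu u^2+G^2\|b\|^2/\mu$ to obtain

$$a_j\le(1-\eta_j\mu)a_{j-1}+C\eta_jG^2r^2/\mu+C\eta_j^2G^2.$$

Multiplication by $j(j+1)$ yields

$$j(j+1)a_j\le(j-1)j\,a_{j-1}+C(G/\mu)^2(jr^2+1).$$

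Summing gives $a_J\le C(G/\mu)^2(r^2+1/J)$. Finally, $1/J\le8N_0/T\le Cr^2$.

For (b), sum (13), using $\|y^{j-1}-y\|\le D$. The hypothesis on $W$ and its concavity give

$$W(y)-EW(\bar y)\le\frac{D^2}{2\eta_1J}+CGDr+C\eta_1G^2\le CGDr.\qquad\square$$

**Proof of Theorem 3.2.** Let $Z=(X,Y)$ with $Y\in\{-1,1\}$. Take $e_t=\mu y_t-GY_{t+1}/2$ and $\mathcal C_t=[-G/(2\mu),G/(2\mu)]$. With $a(x)=E[Y_{t+1}\mid X_t=x]$, Assumption 3.2 holds for $y_t^*=Ga(X(z_t))/(2\mu)$.

Let each $X_{t+1}$ be uniform and independent of the past and of $Y_{t+1}$. The chain reaches stationarity in two steps, and Assumption 3.1 holds when $a$ has Hölder norm at most $1/3$. Revealing $X_{-1}$ turns the sample into $T+1$ independent regression pairs and one irrelevant variable.

Compare $a=0$ with a smooth bump at $X(z)$ of height $c_0r$ and width $T^{-1/(2s+d)}$. For small $c_0$ the bump is admissible. The Kullback–Leibler divergence is at most $Cc_0^2Tr^2T^{-d/(2s+d)}=Cc_0^2$. By Pinsker's inequality, we can make the total variation distance at most $1/2$. The targets differ by $\Delta=Gc_0r/(2\mu)$, so the two-point testing bound gives risk at least $\Delta^2/16$. □

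**Lemma A.3.** *Suppose Assumptions 3.1–3.3 hold. There is an integer $M\ge1$, depending only on $(B,s,d)$, such that, with $d_l=E\|y^l-y^{l-1}\|^2$,*

$$\epsilon_j:=E\|\tilde F_j-F(y^{j-1})\|^2\le CG^2\Big(r^2+\frac{N_0}{N_j}\Big)+2^{-j}G^2+L^2\sum_{l=1}^{j-1}2^{l-j}d_l.$$

**Proof of Lemma A.3.** Given the data and earlier draws, $\tilde F_j$ has mean $\hat F_j$, because the increments telescope. Fix a history and put $x=X(z_t)$ and $f=|e_t^{(l)}(z^t,\cdot)|^2$. One draw at level $l$ has second moment

$$N_j^{-2}\sum_{i,i'\in I_j}|w_{i'}|\,|w_i|\,f(Z_{i+1}). \tag{14}$$

Integrating Assumption 3.3(ii) gives $P(\tilde x,\cdot)\le B\pi$. By (11), the mean of $|w_i|$ given the observations before time $i$ is therefore at most $C$. The mean of $f(Z_{i+1})$ given those before time $i+1$ is at most $B\,Pf(x)$.

If $i'\notin\{i,i+1\}$, successive conditioning bounds the $E_{j-1}$-mean of the summand by $C\,Pf(x)$. Otherwise, $|w_{i'}|\le CN_0$ bounds it by $CN_0\,Pf(x)$. Since $N_j\ge N_0$, the $E_{j-1}$-mean of (14) is at most $M\,Pf(x)$ for an integer $M=M(B,s,d)$.

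Thus level $l$ contributes expected variance at most $2^{l-j}Pf(x)$. Integrate over histories, using $|e_t|\le G$ for $l=0$ and Assumption 3.3(i) for $l\ge1$. Adding the squared bias and variance in (12) proves the claim. □

**Proof of Theorem 3.3.** Since $q^{-1/2}\le1-\theta/4$,

$$\sum_{n\ge0}q^{-n/2}\le4/\theta. \tag{15}$$

The rounds use at most $2JN_0+T/4\le T/2$ periods, so they fit in the sample.

*Accuracy.* Fix an even $j$ and write $(x,y,x^+)=(y^{j-2},y^{j-1},y^j)$. The projection inequalities for (7), tested at $y^*$ and $x^+$ respectively, are

$$\|x^+-y^*\|^2\le\|x-y^*\|^2-\|x-x^+\|^2-2\eta\langle\tilde F_j,x^+-y^*\rangle,$$

$$\|y-x^+\|^2\le\|x-x^+\|^2-\|x-y\|^2-2\eta\langle\tilde F_{j-1},y-x^+\rangle.$$

Add them and apply Young's inequality:

$$\|x^+-y^*\|^2\le\|x-y^*\|^2-\|x-y\|^2-\tfrac12\|x^+-y\|^2-2\eta\langle\tilde F_j,y-y^*\rangle+2\eta^2\|\tilde F_j-\tilde F_{j-1}\|^2.$$

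Let $a_j=E\|y^j-y^*\|^2$. By Jensen's inequality, $F$ is $L$-Lipschitz. The last term therefore has mean at most $6\eta^2(L^2d_{j-1}+\epsilon_{j-1}+\epsilon_j)$.

By (2) and (12), the inner product term has mean at most $-\eta\mu a_{j-1}+C\eta G^2r^2/\mu$. Also $a_{j-1}\ge a_{j-2}/2-d_{j-1}$. Since $\eta\mu=2\theta$ and $6\eta^2L^2+\eta\mu\le1/2$, we obtain

$$a_j+\tfrac12(d_{j-1}+d_j)\le q^{-2}a_{j-2}+C\eta G^2r^2/\mu+6\eta^2(\epsilon_{j-1}+\epsilon_j).$$

Multiply by $q^j$ and sum over even $j\le J$:

$$q^Ja_J+\tfrac12\sum_{j=1}^Jq^jd_j\le a_0+\frac{C\eta G^2r^2}{\mu}\sum_{j=1}^Jq^j+6q\eta^2\sum_{j=1}^Jq^j\epsilon_j.$$

Insert Lemma A.3. Since $q<1.04$, we have $\sum_{n\ge1}(q/2)^n\le2$. The terms involving $d_l$ on the right total at most $12q\eta^2L^2\sum_lq^ld_l$. The left side absorbs them, because $12q/64<1/2$.

Condition (2) and $\|F\|\le G$ give $a_0\le(G/\mu)^2$. Hence

$$a_J\le C(G/\mu)^2\Big[q^{-J}+\theta r^2\sum_jq^{j-J}+\theta^2N_0\sum_j\frac{q^{j-J}}{N_j}\Big].$$

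Here $q^{-J}\le r^2$ and $N_j\ge\theta Tq^{(j-J)/2}/16$. By (15), the bracket is at most $5r^2+64N_0/T\le Cr^2$.

*Cost.* Let $\mathcal S_J$ be the $t+1$ initial segments of the requested history. Working backward, obtain $\mathcal S_l$ from $\mathcal S_{l+1}$ as follows. For each $j>l$ and each history in $\mathcal S_j$, add the one-period extensions drawn in round $j$ at level $l$ and, if $l+1<j$, at level $l+1$.

Each $\mathcal S_l$ is closed under taking initial segments. Thus the values of $y^l$ on $\mathcal S_l$, for $l<j$, suffice to compute $y^j$ on $\mathcal S_j$. Define $n_J=t+1$ and

$$n_l=n_{l+1}+2M\sum_{j>l}2^{j-l}n_j.$$

Then $|\mathcal S_l|\le n_l$, and the residual of $y^l$ is evaluated at most $n_l-n_{l+1}$ times. Since $1/(8M)+4M/(8M-2)<1$, backward induction gives $n_l\le(t+1)(8M)^{J-l}$.

The number of evaluations and projections is therefore at most $3(t+1)(8M)^J$. Finally, $J\le64\kappa\log(1/r)+2$. □

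**Proof of Theorem 4.1.** Put $x_0=X(z)$. Under a law $Q$ for next period's $Y$, the solution at $k=v_A$ is $v_A/(1+Q(A))$. If the estimated law is $\hat Q$, the policy error is at least $|\hat Q(A)-Q(A)|/4$. Let $\mathcal R$ be the supremum of $4E(\hat Q(A)-Q(A))^2$ over admissible $P$ and finite $A$. It suffices to bound $\mathcal R$ from below.

*A family of laws.* Let $n=T+1$ and $m>n$. Choose $A$ uniformly among the subsets of size $m$ of $\{1,\dots,2m\}$. Let the predictors be independent uniforms, as in the proof of Theorem 3.2.

Given the previous predictor $x$, draw a sign $S$ with mean $a(x)$. Draw $Y$ uniformly from $A$ if $S=1$, and from its complement in $\{1,\dots,2m\}$ otherwise. Then $2Q(A)-1=a(x_0)$. We use

$$a(x)=c_0\qquad\text{and}\qquad a(x)=c_0|x-x_0|^2,$$

with $c_0$ small enough that both have Hölder norm at most $1/3$. Assumptions 3.1 and 3.3(ii) hold. After revealing $X_{-1}$, relabel the sample as $n$ pairs $(X_i,Y_i)$ with hidden signs $S_i$.

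*Reduction to nonnegative weights.* Drawing the $Y_i$ without replacement changes the joint law by at most $n^2/m$ in total variation. Make this change. Given all predictors and signs, the labels are now a uniformly distributed tuple of distinct elements. They are therefore independent of the predictors and signs.

It follows that the weights $\omega_i=\hat Q(\{Y_i\})\ge0$ are independent of the signs given the predictors. Moreover, the joint law of weights and predictors is the same for both choices of $a$.

Given the data and signs, each unobserved label in $\{1,\dots,2m\}$ lies in $A$ with probability $1/2+O(n/m)$. Labels outside that range never do. Put $\omega_0=\hat Q(\mathbb N\setminus\{1,\dots,2m\})$. The conditional mean of $2\hat Q(A)-1$ is then

$$\sum_{i=1}^n\omega_iS_i-\omega_0+O(n/m).$$

Using the set $\{1,\dots,2m\}$ in the definition of $\mathcal R$ shows that $E\omega_0^2\le\mathcal R/4+o(1)$. Here and below, $o(1)$ refers to $m\to\infty$ with $n$ fixed. Conditional Jensen's inequality now gives

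$$C\mathcal R+o(1)\ge E\Big(\sum_{i=1}^n\omega_iS_i-a(x_0)\Big)^2\ge\tfrac89E\sum_{i=1}^n\omega_i^2+E\Big(\sum_{i=1}^n\omega_ia(X_i)-a(x_0)\Big)^2.$$

Apply this to both choices of $a$. With sums over $1\le i\le n$, each of

$$E\sum\omega_i^2,\qquad E\Big(\sum\omega_i-1\Big)^2,\qquad E\Big(\sum\omega_i|X_i-x_0|^2\Big)^2$$

is at most $C\mathcal R+o(1)$.

*Conclusion.* Let $n_h$ count the predictors within distance $h$ of $x_0$, so that $En_h\le n(2h)^d$. Nonnegativity of the weights implies

$$\sum\omega_i\le\Big(n_h\sum\omega_i^2\Big)^{1/2}+h^{-2}\sum\omega_i|X_i-x_0|^2.$$

Take expectations, use the Cauchy–Schwarz inequality, and let $m\to\infty$. This gives

$$1\le C\sqrt{\mathcal R}\,\big(1+\sqrt{nh^d}+h^{-2}\big).$$

Choosing $h=n^{-1/(4+d)}$ yields $\mathcal R\ge cn^{-4/(4+d)}$. The upper bound for the direct estimators follows from (6) and Theorem 3.3. □

**Proof of Theorem 4.2.** Let the $Y_t$ be independent fair bits, accompanied by independent uniform predictors. Put

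$$\beta=(1-3/\kappa)^2,\qquad n=\Big\lfloor\frac{\kappa}{12}\log\frac1{2\varepsilon}\Big\rfloor.$$

Let $H$ have orthonormal basis $v_\omega$, $\omega\in\{0,1\}^n$, and let $\mathcal C_t$ be its unit ball. For $t\le n$, let $\Pi_t$ project onto the span of the $v_\omega$ whose index begins with $Y_1\cdots Y_t$. For signs $\sigma_\omega$, define

$$e_t=\begin{cases}y_t-\beta\sqrt2\,\Pi_{t+1}y_{t+1},&t<n,\\ y_n-\sigma_{Y_1\cdots Y_n}v_{Y_1\cdots Y_n},&t=n,\\ y_t,&t>n.\end{cases}$$

The two possible projections $\Pi_{t+1}$ have orthogonal ranges, so $|E_t\sqrt2\,\Pi_{t+1}u_{t+1}|^2\le E_t|u_{t+1}|^2$. The forward-looking part of $F$ thus has norm at most $\sqrt\beta$. The equation $F(y^*)=0$ has the feasible solution

$$y_t^*=(\beta/\sqrt2)^{n-t}\,\Pi_t\sum_\omega\sigma_\omega v_\omega\quad(t\le n),\qquad y_t^*=0\quad(t>n).$$

The assumptions hold with $\mu=1-\sqrt\beta=3/\kappa$ and $G=L=3$.

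Draw the signs independently and uniformly. One evaluation reveals at most one of them. After at most $2^{n-1}$ evaluations, at least half remain conditionally uniform. The mean squared error for $y_0^*$ is then at least

$$\beta^{2n}/2\ge e^{-24n/\kappa}/2\ge2\varepsilon^2.$$

So more than $2^{n-1}\ge\frac14(2\varepsilon)^{-\kappa/18}$ evaluations are needed. □

**Proof of Proposition 1.** The Lipschitz constants of $\tilde U$ give the bound $G$. Let $U_t^*=U(k_t^*,k_{t+1}^*,\zeta_t)$. Strong concavity and (9) imply

$$U(u,u',\zeta_t)\le U_t^*+p_t\cdot(u-k_t^*)-\beta E_t[p_{t+1}]\cdot(u'-k_{t+1}^*)-\tfrac{\alpha_0}2|u-k_t^*|^2-\tfrac{\alpha_1}2|u'-k_{t+1}^*|^2.$$

On $\mathcal K^2$, the right side is Lipschitz in $u$ and $u'$ with constants $\bar p+\alpha_0D$ and $\bar p+\alpha_1D$. It therefore bounds $\tilde U$ as well, with equality at $(k_t^*,k_{t+1}^*)$.

Evaluate this bound along a plan $y$, multiply by $(1-\beta)\beta^t$, take expectations and sum. The price terms telescope to zero, since they are bounded and the initial capital is common. Hence

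$$(1-\beta)\sum_t\beta^tE\big[U_t^*-\tilde U(y_{t-1},y_t,\zeta_t)\big]\ge\tfrac12(\beta\alpha_0+\alpha_1)\|y-y^*\|^2.$$

By the supergradient inequality at $y$, the left side is at most $\langle F(y),y-y^*\rangle$. □

**Proof of Proposition 2.** Restrict prices to $|Q_t|\le\sup|v|/(1-\beta)$. Let $u=y-y^*$, $u'=Q-Q^*$ and $\lambda=1-\sqrt\beta$. The one-period lead has norm at most $\beta^{-1/2}$. The expected price residual $F^Q$ therefore satisfies

$$\langle F^Q,u'\rangle\ge\lambda\|u'\|^2-2\ell\|u\|\|u'\|\ge\tfrac\lambda2\|u'\|^2-\tfrac{2\ell^2}\lambda\|u\|^2.$$

We may assume $\ell>0$. Multiply by $\delta=\mu\lambda/(4\ell^2)$ and add (2). The joint modulus is at least $\min(\mu,\delta\lambda)/2$, and the joint residual is bounded. □

**Proof of Proposition 3.** We have $\xi_t=R^{t+1}\xi_{-1}+\sum_{n=0}^tR^ny_{t-n}$. The map $y\mapsto\xi$ is therefore Lipschitz with constant $\sum_n\|R^n\|_{\rm op}$, both in the supremum norm and in $\|\cdot\|$.

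Consequently $y\mapsto E_t[Sy_{t+1}-\mathcal N]$ is a $\rho$-contraction in the supremum norm. It has a bounded fixed point $y^*$, with a bound that does not depend on $P$. Choose $\mathcal C_t$ to be a ball containing it. The residuals are bounded on plans in that ball.

In the discounted mean square norm, $y\mapsto Sy_{t+1}-\mathcal N$ has Lipschitz constant at most $\rho/\sqrt\beta<1$. This gives Assumption 3.3(i) with $L=2$. Taking conditional expectations and using $F(y^*)=0$ gives (2) with $\mu=1-\rho/\sqrt\beta$. □
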